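# Maximal work of information machines with a noisy binary sensor at given activity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the maximal long-run work that feedback can extract from one heat bath when a binary observable of a finite Markov jump system is measured periodically with errors. Energies and barriers can be controlled, and the protocol may depend on all past outcomes. The time scale is set by the activity, which is the mean number of jumps of the observable per period.

For every activity and every sensor with finitely many outcomes, none of them conclusive, the maximum is attained by a two-state machine that stays frozen until the log-odds of the observable leave an interval. For two outcomes with symmetric errors we obtain the maximal work in closed form. The optimal controller is then a finite counter with at most one extra bit, and we find the exact number of memory states needed. This number changes at an infinite sequence of second order phase transitions of the work. For the same sensor we also derive a second law that contains the size of the memory and becomes tight for weak measurements.

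## 1. Introduction

The second law for feedback bounds the extracted work by the information acquired in the measurements [1, 2]. This bound contains no time scale. It does not determine the power that a given sensor can provide, or what a controller must remember in order to deliver it.

For jump processes, a standard way to impose a finite time scale is to fix the activity. The minimal dissipation between two given distributions is then known [3–5]. This result has been applied to information processing with prescribed initial and final distributions [6], and to feedback after a single error-free measurement [7]. Repeated noisy measurements are harder, because each protocol changes what the later measurements can reveal. Exact solutions are available for linear systems and harmonic traps [8–10].

Bauer, Barato and Seifert [11] studied repeated noisy measurements of a two-state system with a fixed form of the rates. Their machine estimates the state from the whole history and then maximizes the work of the current period. They found that it outperforms a memory-less machine, and that it has a phase transition beyond which some measurements are overruled. Related transitions occur in hidden Markov models [12, 13]. These studies do not determine the best long-run work, or the memory needed to reach it.

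Here we answer both questions at given activity, with control over energies and barriers.

* Theorem 1 gives the optimum over all finite working media and all feedback schemes, for any finite-outcome sensor that reads a binary observable and is never conclusive.
* Theorem 2 evaluates the optimum for the symmetric sensor of [11]. A finite memory achieves exactly what the whole history achieves, and the maximal work has infinitely many phase transitions.
* Theorem 3 bounds the work that an $M$-state controller can obtain from this sensor. The bound is asymptotically attained for weak measurements.

For the particular rates of [11], which allow no independent control of the barrier, our results are upper bounds.

Several ingredients have a history. The single-period protocol is that of [4, 5]. We describe measurements through the potential functions used in martingale embedding [14], and we prove optimality with a function built from Wald's sequential test [15]. Clipped log-likelihoods go back to Page [16]. Intervals of inaction are familiar from investment with transaction costs [17], and a link between gambling and work extraction was developed in [18]. Finite sets of optimal posteriors also arise in feedback coding with input constraints [19]. Counters, and the linear growth of the attainable log-odds with the number of memory states, appear in the theory of hypothesis testing of Hellman and Cover [20].

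Section 2 treats a single period, and Sec. 3 solves the feedback problem. The closed form and the transitions follow in Sec. 4, and limited memory in Sec. 5. Section 6 concludes. The longer derivations are in the appendices.

## 2. Finite-time process

### 2.1. Model

The working medium has finitely many states $z$, each with a value $x(z)=\pm1$ of the monitored observable. We use units with $k_BT=1$. A protocol on $0\le\tau\le t$ consists of bounded, piecewise continuous energies $E_\tau(z)$ and rates satisfying
$$\omega_\tau(z\to z')\,e^{-E_\tau(z)}=\omega_\tau(z'\to z)\,e^{-E_\tau(z')}.$$
Both rates of a pair may vanish, which corresponds to a closed barrier. All energies are zero just before and just after the period, so the extracted work equals the absorbed heat.

For $J,A\ge0$ define
$$\Sigma(J,A)=\sup_{f\ge0}\big[(f+\sinh f)J-(\cosh f-1)A\big].\tag{1}$$
For $J<A$ the supremum is attained at $J=A\tanh(f/2)$ and equals $2J\,\mathrm{artanh}(J/A)$. Otherwise it is infinite, except that $\Sigma(0,0)=0$. By (1), $\Sigma$ is convex, homogeneous and lower semicontinuous. It increases with $J$ and decreases with $A$.

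Let $\Phi$ and $\Phi'$ be the total probability fluxes from $x=+1$ to $x=-1$ and back. By the log-sum inequality, the rate of entropy production is at least
$$(\Phi-\Phi')\ln(\Phi/\Phi')=\Sigma(|\Phi-\Phi'|,\Phi+\Phi').$$
Suppose that the probability of $x=+1$ changes by $\pm J$ during the period, and that $x$ jumps $A$ times on average. Integration gives the known speed limit [3–5] for the mean work,
$$W\le\Delta H-\Sigma(J,A),\tag{2}$$
where $\Delta H$ is the change of the Shannon entropy of $z$.

### 2.2. Protocol with constant force

A two-state medium attains (2). To lower the probability of $x=+1$ from $p'$ to $q$, with $0<q<p'<1$, let $p_\tau$ interpolate linearly between these values. For a force $f>0$, set
$$\omega_\tau(+\to-)=\frac{\Phi}{p_\tau},\qquad \omega_\tau(-\to+)=\frac{e^{-f}\Phi}{1-p_\tau},\qquad \Phi=\frac{p'-q}{t(1-e^{-f})}.\tag{3}$$
The energy of the level $-1$ relative to the level $+1$ is then $\ln[p_\tau/(1-p_\tau)]-f$. For $q>p'$ the two states exchange roles.

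With $H(p)=-p\ln p-(1-p)\ln(1-p)$, the mean work and the mean number of jumps are, respectively,
$$H(q)-H(p')-f|p'-q|\qquad\text{and}\qquad |p'-q|\coth(f/2).\tag{4}$$

## 3. Optimal feedback

### 3.1. Sensors and controllers

Every period starts with a measurement. Given $x$, its outcome $m$ is independent of everything else and has probability $P(m|x)$. Throughout, there are finitely many outcomes, all $P(m|x)$ are positive, and $P(\cdot|+)\ne P(\cdot|-)$.

A general controller selects the protocol from its initial state, all outcomes so far, and independent random numbers. An *$M$-state controller* keeps only a state $k\in\{1,\dots,M\}$ from one period to the next. Its protocol and its next state are fixed functions of $k$, the current outcome, and a fresh random number with finitely many values. A memory-less machine has $M=1$. The initial joint distribution of medium and controller is arbitrary.

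From now on, the work $W$ and the activity of a machine are its mean work and its mean number of jumps of $x$, averaged over $N$ periods, in the upper limit $N\to\infty$. As in [11], the costs of the sensor and the controller are not subtracted.

Let $W^*(A)$ be the supremum of $W$ over all media and controllers with activity at most $A>0$. Let $W_M^*(A)$ be the supremum for $M$-state controllers. By a rescaling of time, neither depends on $t$. The maximal power at a mean jump rate $\gamma$ is therefore $W^*(\gamma t)/t$. The rates in [11] never exceed one, so that model obeys $W\le W^*(t)$ under any feedback.

### 3.2. Profile of a measurement

We identify probabilities $p$ and $s$ with their log-odds
$$u=\ln\frac p{1-p},\qquad v=\ln\frac s{1-s},$$
so that $dv=ds/[s(1-s)]$. An outcome $m$ turns the prior $p$ into a posterior $p'$ by adding $\ln[P(m|+)/P(m|-)]$ to $u$. Brackets denote averages, and $\langle p'\rangle=p$.

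For a prior $p$, and for a distribution $\pi$ of priors on $[0,1]$, define the profiles
$$G(p,s)=\tfrac12\big(\langle|p'-s|\rangle-|p-s|\big)\ge0,\qquad \Gamma_\pi(s)=\int G(p,s)\,\pi(dp).$$
If $V'$ is locally Lipschitz on $(0,1)$, Taylor's formula gives, for $0<p<1$,
$$\langle V(p')\rangle-V(p)=\int_0^1G(p,s)V''(s)\,ds.\tag{5}$$
In particular, the information gained in the measurement is
$$I(p)=H(p)-\langle H(p')\rangle=\int G\,dv.$$

Measurements spread the posterior. In the long run this spreading must be undone, either by moving probability between the two values of $x$ or by forgetting. Only the first yields work. Appendix A turns this observation into the following bound.

**Lemma 1.** *For every machine with activity at most $A$, there are a number $0\le J<A$ and a distribution $\pi$ such that*
$$W\le\int\min\{\Gamma_\pi,J/2\}\,dv-\Sigma(J,A).\tag{6}$$
*For an $M$-state controller, $\pi$ can be taken to be supported on at most $M$ points.*

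### 3.3. Threshold machine

The *threshold machine* has a two-state medium, two thresholds $a<b$ for the log-odds, and a force $f$. If the posterior lies in $[a,b]$, the barrier stays closed for the whole period. Otherwise, protocol (3) moves the posterior to the nearer threshold. In either case we call the resulting probability $q$.

A sufficiently long run of one suitable outcome takes every prior in $[a,b]$ to $b$, with probability bounded away from zero. Hence the prior has a unique stationary distribution $\pi_{ab}$. In this stationary state, put
$$J=\langle|p'-q|\rangle,\qquad I=\langle I(p)\rangle=\langle H(q)-H(p')\rangle.$$
By (4), the work is $I-fJ$ and the activity is $J\coth(f/2)$.

To choose the parameters, consider repeated measurements of a frozen system with prior $p$. Stop as soon as the posterior lies outside $[a,b]$, and call it $p_{\rm ex}$. If $p$ is already outside, then $p_{\rm ex}=p$. Define
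$$\psi(p)=\langle p_{\rm ex}(1-p_{\rm ex})\rangle,\qquad \chi(p)=\frac{\psi(p)}{p(1-p)}.$$
The posterior is a bounded martingale, so $\psi(p)=p(1-p)-\mathrm{Var}(p_{\rm ex})$. Thus $0<\chi<1$ on $[a,b]$ and $\chi=1$ outside. Finally, set
$$K(p)=\int G(p,s)\chi(s)\,dv,\qquad \lambda=\frac12\int(1-\chi)\,dv.\tag{7}$$
We call the interval *balanced* if $K$ takes the same value $g$ at both thresholds.

**Theorem 1.** *Consider any sensor as in Sec. 3.1. Let $[a,b]$ be balanced, and let $f$ solve $f+\sinh f=\lambda$. Then the threshold machine is optimal at its own activity, among all finite media and all controllers:*
$$A=J\coth(f/2),\qquad W^*(A)=g+J\sinh f.\tag{8}$$
*Every $A>0$ is obtained in this way. The efficiency $W^*/I$ of this machine exceeds $1/2$.*

*Proof.* Choose $V$ with $V''(s)=\psi(s)/[s(1-s)]^2$. Let $Q_m$ be the probability of outcome $m$, and let $p_m$ be the corresponding posterior. By (5),
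$$K(p)=\sum_mQ_mV(p_m)-V(p).$$
Both $Q_m$ and $Q_mp_m$ are affine in $p$, and $dp_m/dp=p_m(1-p_m)/[p(1-p)]$. Hence $K'$ is locally Lipschitz and, almost everywhere,
$$[p(1-p)]^2K''(p)=\langle\psi(p')\rangle-\psi(p).$$
Inside the interval the right side vanishes, by the definition of $\psi$. Outside, it is at most $\langle p'(1-p')\rangle-p(1-p)<0$. So $K$ is concave, affine on the interval, and strictly concave elsewhere. For a balanced interval this gives $K\le g$, with equality exactly on $[a,b]$.

For every distribution $\pi$ and every $\tilde J\ge0$, it follows that
$$\int\min\{\Gamma_\pi,\tilde J/2\}\,dv\le\int\big[\chi\Gamma_\pi+(1-\chi)\tilde J/2\big]dv\le g+\lambda\tilde J.\tag{9}$$
Equality holds throughout exactly when three conditions are met: $\pi$ is supported on $[a,b]$, $\Gamma_\pi=\tilde J/2$ there, and $\Gamma_\pi\le\tilde J/2$ elsewhere.

Let $\pi$ be supported on the interval. For $s$ in the interval we have $|p'-s|=|p'-q|+|q-s|$, and hence
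$$2\Gamma_\pi(s)=\langle|p'-q|\rangle+\langle|q-s|\rangle-\langle|p-s|\rangle.\tag{10}$$
For other $s$, the left side is at most the right side. Differentiating (10) shows that $\Gamma_\pi$ is constant on the interval exactly when $p$ and $q$ have the same distribution. Therefore equality holds in (9) if and only if $\pi=\pi_{ab}$ and $\tilde J=J$.

In particular $I=g+\lambda J$, and the threshold machine extracts $I-fJ=g+J\sinh f$. On the other hand, (6), (9) and (1) bound the work of every machine by
$$g+(\cosh f-1)A=g+J\sinh f.$$
This proves (8). The efficiency exceeds $1/2$ because $I-W^*=fJ<g+J\sinh f$. Appendix B shows that all activities occur. ∎

Thus additional states of the medium cannot increase the work. Coupling several monitored bits cannot increase it either, provided each jump flips at most one of them and the sensor errors are independent (Appendix A).

## 4. Finite memory and phase transitions

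The *symmetric sensor* of [11] reports $m=x$ with probability $1-\epsilon$ and $m=-x$ with probability $\epsilon$, where $0<\epsilon<1/2$. We write
$$L=\ln\frac{1-\epsilon}{\epsilon},\qquad \kappa=1-2\epsilon,\qquad C(v)=\cosh\frac v2,\qquad S(v)=\sinh\frac v2,$$
and $\tilde H(v)=H(1/(1+e^v))$. By symmetry, every interval $[-b,b]$ is balanced.

Each outcome shifts the log-odds by $\pm L$. With $n=\lfloor2b/L\rfloor+1$, the stationary prior therefore takes only the values
$$\pm(b-kL),\qquad k=0,\dots,n-1.$$
The controller is a counter with $n$ positions, together with one bit that records at which end it last overflowed. The barrier opens only at an overflow. If $2b/L$ is an integer, the two ladders of values coincide and the bit is not needed.

**Theorem 2.** *For the symmetric sensor and $b>0$, let $n=\lfloor2b/L\rfloor+1$ and $d=nL-b$. Then*
$$\frac\kappa J=n+\frac{S(nL)\,S(b+L)}{S(L)\,S(d)},\tag{11}$$
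$$\frac IJ=\frac{S(nL)C(b+L)\big[\tilde H(b)-\tilde H(b+L)\big]+S(L)C(d)\big[\tilde H(b)-\tilde H(d)\big]}{S(L)\,S(d)},\tag{12}$$
$$\frac g\kappa=\frac L2-\coth\frac{nL}2\,\ln\frac{C(d)}{C(b)}-\coth\frac{(n+1)L}2\,\ln\frac{C(b+L)}{C(d)}.\tag{13}$$
*With $f+\sinh f=(I-g)/J$, equation (8) parametrizes the whole curve $W^*(A)$. The activity decreases strictly from $\infty$ to $0$ as $b$ increases.*

*For $n\ge1$, let $A_n$ be the activity at $b=nL/2$, and put $A_0=\infty$.*

1. *For $A_n<A<A_{n-1}$, one has $W_M^*(A)=W^*(A)$ if and only if $M\ge2n$. At $A=A_n$ the condition is $M\ge n+1$.*
2. *$W^*$ is continuously differentiable, and it is analytic between the points $A_n$. Its second derivative jumps at every $A_n$ with $n\ge1$.*
3. *As $A\to0$ at fixed $\epsilon$, $W^*(A)\sim A\ln(1/A)$.*

The proof is in Appendix C. In the first phase, $A>A_1$, the machine acts after every measurement and remembers only the previous outcome. Below $A_1$ it answers some measurements by keeping the barrier closed and waiting for more evidence. Each further transition adds one position to the counter. A memory-less machine is not optimal at any finite activity.

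## 5. Second law inequalities with limited memory

We now express the limits on the work through the activity, the strength of the sensor and the size of the memory. For $0<h\le\infty$, define
$$F_h(\ell)=\begin{cases}\ell+\sinh\ell,&0\le\ell\le h,\\[4pt] h+\sinh h\,\dfrac{\sinh(\ell/2)}{\sinh(h-\ell/2)},&h<\ell<2h,\end{cases}$$
and
$$\mathcal W(A,D,h)=\sup\big\{J\ell-\Sigma(J,A):\ 0\le J<A,\ \ 0\le\ell<2h,\ \ JF_h(\ell)\le D/2\big\}.\tag{14}$$
Here $J$ is the probability moved per period, and $\ell$ is the reversible work per unit of moved probability.

**Theorem 3.**

1. *For any sensor as in Sec. 3.1, let $D$ be the larger of the two relative entropies between $P(\cdot|+)$ and $P(\cdot|-)$. Then*
$$W^*(A)\le\mathcal W(A,D,\infty).\tag{15}$$
2. *For the symmetric sensor, let $\tilde D=\cosh L-1$. For all $\epsilon$, $A$ and $M$,*
$$W_M^*(A)\le\mathcal W(A,\tilde D,ML/2).\tag{16}$$
3. *For the symmetric sensor, let $\epsilon\to1/2$ with $A/D$ fixed. The ratio of the two sides of (15) tends to one. The same holds for (16) if $ML$ is also kept fixed.*
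4. *For the symmetric sensor with fixed $\epsilon$ and $M$,*
$$\lim_{A\to0}\frac{W_M^*(A)}A=\cosh f_M-1,\qquad\text{where}\quad f_M+\sinh f_M=ML.\tag{17}$$

The proof is in Appendix D, where the limits in parts 3 and 4 are reached with plain counters.

For weak measurements, the memory thus enters only through the product $ML$. For frequent measurements at a fixed jump rate $\gamma$, the maximal power with $M$ states tends to $\gamma(\cosh f_M-1)$ as $t\to0$. With unrestricted memory it grows as $\gamma\ln(1/t)$, by Theorem 2.

## 6. Conclusion

At given activity, the long-run work available from a noisy measurement of a binary observable is maximized by a two-state machine with two thresholds and a constant force. For symmetric errors the solution is explicit and needs only a finite counter. Its length changes at phase transitions that are visible in the maximal work itself.

For memories too small to reach the optimum, we have bounded the work at all parameters and determined it in the limits of weak measurements and of small activity. We have not determined $W_M^*$ between these limits. Nor have we solved the problem in which the barrier is tied to the energies, as it is in [11].

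## Appendix A. Reduction to the profile

We prove Lemma 1. We may assume $W>-\infty$.

Let $k_i$ be the state of the controller before measurement $i$. For a general controller, $k_i$ is the complete record. Let $\mathcal R_i$ consist of $k_i$, the outcome $m_i$ and the current random number. Let $z_i$ be the state of the medium at that measurement, and $x_i=x(z_i)$. Put
$$p_i=P(x_i=+|k_i),\qquad p_i'=P(x_i=+|\mathcal R_i),\qquad q_i=P(x_{i+1}=+|\mathcal R_i).$$
Let $W_i$ and $A_i$ be the mean work and mean number of jumps in period $i$, and let $J_i=\langle|p_i'-q_i|\rangle$.

Apply (2) conditionally on $\mathcal R_i$ and average. By convexity of $\Sigma$,
$$W_i\le H(z_{i+1}|\mathcal R_i)-H(z_i|\mathcal R_i)-\Sigma(J_i,A_i).$$
The conditional entropies $\eta_i=H(z_i|x_i,k_i)$ are bounded. Since the outcome depends only on $x_i$, we have $H(z_i|x_i,\mathcal R_i)=\eta_i$. Since $k_{i+1}$ is a function of $\mathcal R_i$, we have $H(z_{i+1}|x_{i+1},\mathcal R_i)\le\eta_{i+1}$. The chain rule gives
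$$W_i\le\langle H(q_i)-H(p_i')\rangle+\eta_{i+1}-\eta_i-\Sigma(J_i,A_i).\tag{A.1}$$
Moreover, by the triangle inequality,
$$j_i(s)\equiv\tfrac12\langle|p_i'-s|-|q_i-s|\rangle\le J_i/2.\tag{A.2}$$

*General controllers.* Here $q_i=p_{i+1}$. Let $\pi_N$ be the average of the distributions of $p_1,\dots,p_N$, and let bars denote averages over these periods. The sums of (A.1) and (A.2) telescope:
$$\overline W\le\int I(p)\,\pi_N(dp)-\Sigma(\overline J,\overline A)+O(1/N),\qquad \Gamma_{\pi_N}\le\overline J/2+O(1/N).$$
Take a subsequence along which $\overline W\to W$, $\overline J\to J$, and $\pi_N\to\pi$ weakly. Both $I(p)$ and $G(p,s)$ are continuous in $p$. Hence $\Gamma_\pi\le J/2$, and (6) follows from $I(p)=\int G\,dv$ and the lower semicontinuity of $\Sigma$.

*Controllers with $M$ states.* Now $(z_i,k_i)$ is a finite homogeneous Markov chain. Its long-run averages are those of a stationary distribution, so we may assume stationarity. The $\eta$ terms then cancel, and the distribution $\pi$ of $p_i$ has at most $M$ points.

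The conditional mean of $q_i$ given $k_{i+1}$ is $p_{i+1}$. Jensen's inequality therefore gives $j_i\le\Gamma_\pi$. Also $\langle q_i\rangle=\langle p_i'\rangle$, so the representation
$$H(p)=\tfrac12\int(p+s-2ps-|p-s|)\,dv$$
yields $\langle H(q_i)-H(p_i')\rangle=\int j_i\,dv$. Together with (A.1) and (A.2), this proves (6).

In both cases $W>-\infty$ forces $J<A$. ∎

*Several sensors.* Suppose that binary observables $x^{(l)}$ have activities at most $A^{(l)}$, that each jump changes at most one of them, and that their sensors have independent errors. The entropy production is then at least the sum of the corresponding terms $\Sigma$.

With the complete record, the entropy terms telescope to the information gained from all outcomes. By conditional independence, this is at most the sum of the informations gained by each sensor about its own observable. Conditioning on the other outcomes can only increase $\langle|p'-s|\rangle$, so each profile still obeys $\Gamma^{(l)}\le J^{(l)}/2$.

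The work is therefore bounded by a sum of expressions of the form (6). By (9) and (1), it is at most the sum of the separate optima at the activities $A^{(l)}$. Independent threshold machines attain this sum.

## Appendix B. Existence of the thresholds

*Continuity.* Fix $a<b$. Only countably many starting points $v$ allow the log-odds of the frozen system to land exactly on a threshold. For any other $v$, each finite path keeps its exit point under small changes of the thresholds. So $\chi(v)$ is continuous at $(a,b)$ for almost every $v$. Dominated convergence shows that $\lambda$ and the values of $K$ at the thresholds are continuous.

The transition rule of the threshold machine is jointly continuous in the prior and the thresholds. Weak limits of stationary distributions are therefore stationary. By uniqueness, $\pi_{ab}$ and $J$ are continuous.

*Balanced intervals.* Restrict the width $b-a$ to a range $[w_0,w_1]$ with $w_0>0$. If the interval lies far enough to the right, then $K(1/2)=I(1/2)>0$, while $K(p)\le I(p)<I(1/2)$ on the interval. By concavity, $K$ decreases there. Far to the left, it increases.

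We use the following case of Browder's theorem [21]. If a continuous function on a rectangle is positive on one side and negative on the opposite side, then it has a connected set of zeros joining the other two sides.

Apply this to the difference of the values of $K$ at the thresholds, as a function of centre and width. It gives a connected family of balanced intervals with widths running from $w_0$ to $w_1$. The activity in (8) is continuous on this family. It remains to find its limits, uniformly over balanced intervals.

*Small width.* Here $\lambda\le(b-a)/2$, so $f\to0$. Also,
$$I\ge g\ge K(1/2)\ge I(1/2)-(b-a).$$
Since $I=\langle H(q)-H(p')\rangle$ and $H$ is uniformly continuous, $J$ stays bounded away from zero. Thus $A\to\infty$.

*Large width.* One threshold has large absolute value. There $g=K(p)\le I(p)$, so $g\to0$.

Fix $b_0>0$, and let $I_0$ and $J_0>0$ belong to the threshold machine on $[-b_0,b_0]$. It moves probability only where $|H'|\ge b_0$, so $I_0\ge b_0J_0$. By (10) its profile is at most $J_0/2$. Hence (9) gives $b_0J_0\le g+\lambda J_0$. Since $b_0$ is arbitrary, $\lambda\to\infty$. Finally,
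$$A(\cosh f-1)=J\sinh f\le I\le\ln2,$$
so $A\to0$.

The intermediate value theorem now gives every $A>0$. ∎

## Appendix C. Solution for the symmetric sensor

The probability of the step $u\to u\pm L$ is $C(u\pm L)/[2C(L)C(u)]$. The probabilities with log-odds $v$ and $u$ differ by $S(v-u)/[2C(u)C(v)]$. Consequently,
$$G(p,s)=\frac{S(L-|v-u|)}{4C(L)C(u)C(v)}\quad\text{for }|v-u|\le L,\tag{C.1}$$
and $G=0$ otherwise. Note that $\kappa=S(L)/C(L)$.

*Stationary state.* Give each of the labelled points $\pm(b-kL)$, with $0\le k<n$, the weight
$$C(b-kL)\,S((n-k)L)/Z.$$
The balance equations for $k\ge1$ follow from $S(v+L)+S(v-L)=2C(L)S(v)$ and $S(0)=0$. Those for $k=0$ then follow from symmetry and conservation of probability. Summing the weights gives
$$Z=nS(d)+S(nL)S(b+L)/S(L).$$

The posterior exceeds $b$ in two ways:

* It reaches $b+L$ from the ladder starting at $b$, with probability $S(nL)C(b+L)/[2C(L)Z]$.
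* It reaches $d$ from the other ladder, with probability $S(L)C(d)/[2C(L)Z]$.

Including the mirror images, we find
$$J=\frac{\kappa\,[S(nL)+S(d-b)]}{2ZC(b)}=\frac{\kappa S(d)}Z.$$
This is (11). Averaging $H(q)-H(p')$ over the same events gives (12).

*The constant $g$.* We evaluate $g=K(1/2)$. For almost every $v\in(0,L)$, the lattice $v+L\mathbb Z$ has exactly one point $y\in(b,b+L)$. A walk on this lattice leaves $[-b,b]$ at $y$ or at $-y'$, where
$$y'=nL-y\quad\text{if }y<d,\qquad y'=(n+1)L-y\quad\text{if }y>d.$$
By the martingale property, at the lattice points from $-y'$ to $y$ the function $\psi$ is the linear interpolation, in $s$, of $s(1-s)$ between the two exits.

In (7), the values of $\psi$ at $v$ and $v-L$ carry the weights
$$S(L-v)C(v)/C(L)\qquad\text{and}\qquad S(v)C(v-L)/C(L).$$
These weights sum to $\kappa$, and the weighted mean of $s$ is $1/2$. Evaluating the interpolation at $s=1/2$ gives
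$$g=\frac\kappa4\int_b^{b+L}\Big(1-\tanh\frac y2\tanh\frac{y'}2\Big)dy.\tag{C.2}$$
Split the integral at $d$ and use
$$1-\tanh\alpha\tanh\alpha'=2-(\tanh\alpha+\tanh\alpha')\coth(\alpha+\alpha').$$
The result is (13).

*Derivatives.* For fixed $n$, all quantities are analytic in $b$. By (9), the function $g(b')+\lambda(b')J(b)$ is minimal at $b'=b$. Hence $dg/db=-J\,d\lambda/db$. From (C.2) and (11),
$$\frac{d\lambda}{db}=\frac\kappa{2J}\tanh\frac d2\,\Big(\tanh\frac{b+L}2-\tanh\frac b2\Big)>0,$$
$$\frac{dJ}{db}=-\frac{J^2\,S(nL)\,S((n+1)L)}{2\kappa\,S(L)\,S(d)^2}<0.$$
Thus $A$ decreases strictly. Its continuity and its limits were established in Appendix B.

*Transitions.* Differentiating $W^*=g+A(\cosh f-1)$ gives
$$\frac{dW^*}{dA}=\cosh f-1,$$
which is continuous. The second derivative is $\sinh f/(dA/df)$, where
$$\frac{dA}{df}=\coth\frac f2\,(1+\cosh f)\frac{dJ}{d\lambda}-\frac J{2\sinh^2(f/2)}<0.$$
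When $b$ increases through $nL/2$, the index $n$ increases by one and $d$ jumps from $nL/2$ to $(n+2)L/2$. By the two derivatives above, $dJ/d\lambda$ is multiplied by
$$\left[\frac{\tanh(nL/4)}{\tanh((n+2)L/4)}\right]^2<1.$$
This proves part 2.

*Minimal memory.* The threshold machine needs one state for each point in the support of $\pi_{-b,b}$. There are $2n$ such points for $(n-1)L/2<b<nL/2$, and $n+1$ at $b=nL/2$.

Conversely, suppose that $W_M^*(A)=W^*(A)$. Apply Lemma 1 to a maximizing sequence of machines, and pass to a subsequence along which $\pi$ and $J$ converge. The limiting distribution still has at most $M$ points.

By (C.1), $G$ is at most a constant times $C(v)^{-2}$, so the integral in (6) converges. Since $\Sigma$ is lower semicontinuous, the limit must attain equality in (9). Its distribution is therefore $\pi_{-b,b}$. This proves part 1.

*Small activity.* As $b\to\infty$, equation (11) gives $\ln(1/J)=b+O(1)$. Probability is moved only at absolute log-odds between $b$ and $b+L$, so $b\le I/J\le b+L$. Furthermore $f\to\infty$ by Appendix B, and $f=O(\ln b)$ because $\lambda\le I/J$. Hence $A\sim J$ and
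$$W^*=J(I/J-f)\sim A\ln(1/A).$$
This proves part 3. ∎

## Appendix D. Limited memory

Take $\pi$ and $J$ from Lemma 1. If $J=0$, then $W\le0$. Otherwise put
$$T=\min\{2\Gamma_\pi/J,1\},\qquad \ell=\frac12\int T\,dv,$$
so that $W\le J\ell-\Sigma(J,A)$. Since $0\le T\le1$, every even function $\rho$ that increases with $|v|$ satisfies
$$\int_{-\ell}^{\ell}\rho\,dv\le\int T\rho\,dv.\tag{D.1}$$

### D.1. Unrestricted memory

The function $V(p)=(2p-1)\ln[p/(1-p)]$ has $V''=[p(1-p)]^{-2}$. Its mean increase in a measurement is the average of the two relative entropies, with weights $p$ and $1-p$. Since $s(1-s)=1/(4C^2)$, equation (5) gives
$$\int4C^2G\,dv\le D.\tag{D.2}$$
With $\rho=4C^2$, inequality (D.1) now yields $4(\ell+\sinh\ell)\le2D/J$. This proves (15).

### D.2. Contribution of one memory state

For the symmetric sensor, $D=\kappa L$ and $\tilde D=\kappa\sinh L$. Given $B\ge1$, set
$$\beta=B^2-1,\qquad R=\sqrt{C^2+\beta},\qquad \rho=(C+R)^2.$$
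We claim that, for every prior $p$ and every $w\ge0$, the function $T_1=\min\{wG(p,\cdot),1\}$ satisfies
$$\int T_1\rho\,dv\le w\tilde D+2\beta L.\tag{D.3}$$

We may assume $0<p<1$ and $w>0$. As a function of $s$, $wG$ is a triangle with its apex at $p$ and height $P=w\kappa/[4C(u)^2]$. Its base joins the two possible posteriors. With $\mu=2p-1$, the set where $wG>\theta P$ therefore has $v$-length
$$\ln\frac{[1+(1-\theta)\kappa]^2-\theta^2\kappa^2\mu^2}{[1-(1-\theta)\kappa]^2-\theta^2\kappa^2\mu^2}\le L+2\,\mathrm{artanh}[(1-2\theta)\kappa],\tag{D.4}$$
for $0<\theta<1$. The bound is the value at $\mu^2=1$.

If $P\le1$, integration over $\theta$ gives $\int T_1\,dv\le L$. Then (D.3) follows from (D.2) and $\rho\le4C^2+2\beta$.

Now let $P>1$, and put $\delta=2-1/P$. Integrate (D.4) over $0<\theta<1/P$. Since $\mathrm{artanh}$ is odd and $\mathrm{artanh}(\kappa r)\le rL/2$ for $0\le r\le1$,
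$$\int T_1\,dv\le L+P\int_{|1-2/P|}^1\mathrm{artanh}(\kappa r)\,dr\le L\delta.\tag{D.5}$$

Next, pair the points $u\pm r$, using
$$C(u+r)+C(u-r)=2C(u)C(r),\qquad C(u+r)^2+C(u-r)^2\le2C(u)^2\cosh r.$$
Bound $T_1$ by $1$ for $r\le r_0=L(1-1/P)$, and by $wG$ for $r>r_0$. This gives
$$\int C^2T_1\,dv\le2C(u)^2\left[\int_0^{r_0}\cosh r\,dr+P\int_{r_0}^LC(r)\frac{S(L-r)}{S(L)}\,dr\right]\le C(u)^2\,\delta\sinh L.\tag{D.6}$$
The last step uses
$$\sinh r_0\le\frac{r_0}L\sinh L,\qquad C(r)\le\frac{\sinh L}L,\qquad \frac{S(L-r)}{S(L)}\le1-\frac rL.$$

Finally, the Cauchy–Schwarz inequality gives
$$\rho\le\frac{2C^2}{2-\delta}+\frac{2R^2}\delta=\frac{4PC^2+2\beta}\delta.$$
Combining this with (D.5) and (D.6) proves (D.3).

### D.3. Bound for $M$ states

Let $h=ML/2$. The function $T$ is at most the sum of $M$ functions of the form $T_1$, with weights $w$ summing to $2/J$. It is continuous, and its support is bounded with length at most $4h$. Hence $\ell<2h$.

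Define $Y(v)=v/2+\mathrm{arsinh}[S(v)/B]$. Then $Y'=(C+R)/(2R)$ and $B\cosh Y=RC+S^2$. It follows that
$$\rho=\frac d{dv}\big(2B\sinh Y+2B^2Y\big).$$
Inequalities (D.1) and (D.3) therefore give
$$B\sinh Y(\ell)+B^2Y(\ell)-(B^2-1)h\le\frac{\tilde D}{2J}.$$
For $\ell\le h$ choose $B=1$. For $\ell>h$ choose
$$B=\frac{\sinh(\ell/2)}{\sinh(h-\ell/2)}>1,\tag{D.7}$$
which makes $Y(\ell)=h$. In both cases the left side equals $F_h(\ell)$. This proves (16).

### D.4. Counters

Label the $M$ states by $k=-k_0,\dots,k_0$, where $k_0=(M-1)/2$. An outcome $m=\pm1$ changes $k$ to $k+m$, with the barrier closed. If $k+m$ is out of range, the counter stays at $k$ and applies protocol (3).

For $B\ge1$, consider the joint distribution of $x=\pm1$ and $k$ given by
$$\nu_k^\pm=\frac J{2\kappa}\big(1+Be^{\pm Lk}\big),\qquad \frac\kappa J=M+\frac{B\sinh h}{S(L)}.\tag{D.8}$$
The second equation is the normalization. Extended to all $k$, these expressions satisfy
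$$(1-\epsilon)\nu_k^+-\epsilon\nu_{k+1}^+=(1-\epsilon)\nu_{k+1}^--\epsilon\nu_k^-=J/2.$$

An overflow at the top has joint weights $\big((1-\epsilon)\nu_{k_0}^+,\ \epsilon\nu_{k_0}^-\big)$. Choose the protocol that turns them into $\big(\epsilon\nu_{k_0+1}^+,\ (1-\epsilon)\nu_{k_0+1}^-\big)$. It moves probability $J/2$, and it supplies exactly the inflow that a further counter state would supply. With the mirror protocol at the bottom, (D.8) is stationary. We start the machine in this distribution.

During the protocol at the top, the log-odds decrease to
$$\ell_B=\ln\frac{e^{-L/2}+Be^h}{e^{L/2}+Be^{-h}}.$$
If $J<A$, choose $f=2\,\mathrm{artanh}(J/A)$. By (4), the counter has activity $A$ and work
$$W\ge J\ell_B-\Sigma(J,A).\tag{D.9}$$

*Weak measurements.* The function $\mathcal W$ is homogeneous in $(A,D)$, so we measure $A$, $J$ and the work in units of $D$. Take any admissible pair in (14) with $J>0$. Since $F_h$ increases continuously to infinity, we may raise $\ell$ until $JF_h(\ell)=D/2$.

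If $\ell>h$, use the $M$-state counter with $B$ from (D.7). If $\ell\le h$, which includes the case $h=\infty$, use a counter with $\lceil2\ell/L\rceil$ states and $B=1$. In both cases, as $L\to0$, the counter satisfies
$$J/D\to1/[2F_h(\ell)],\qquad \ell_B\to\ell.$$
By (D.9), its work approaches at least the value of the chosen pair. Moreover,
$$0<\mathcal W(A,\tilde D,h)\le(\tilde D/D)\,\mathcal W(A,D,h),$$
and $\tilde D/D\to1$. This proves part 3.

*Small activity.* Since $\ell<ML$, equation (1) gives $W_M^*(A)\le A(\cosh f_M-1)$. For small $A$, choose $B$ in (D.8) so that $J=A\tanh(f_M/2)$. As $A\to0$, we have $B\to\infty$ and $\ell_B\to ML$. By (D.9),
$$\liminf_{A\to0}\frac{W_M^*(A)}A\ge(ML-f_M)\tanh\frac{f_M}2=\cosh f_M-1.$$
This proves part 4. ∎

## References

[1] T. Sagawa and M. Ueda, Phys. Rev. Lett. **104**, 090602 (2010).

[2] F. J. Cao and M. Feito, Phys. Rev. E **79**, 041118 (2009).

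[3] N. Shiraishi, K. Funo and K. Saito, Phys. Rev. Lett. **121**, 070601 (2018).

[4] A. Dechant, J. Phys. A **55**, 094001 (2022).

[5] T. Van Vu and K. Saito, Phys. Rev. X **13**, 011013 (2023).

[6] T. Kamijima, K. Funo and T. Sagawa, *Finite-time thermodynamic bounds and tradeoff relations for information processing*, arXiv:2409.08606.

[7] R. Nagase and T. Sagawa, *Thermodynamic optimization of finite-time feedback protocols for Markov jump systems*, arXiv:2503.12802.

[8] H. Sandberg, J.-C. Delvenne, N. J. Newton and S. K. Mitter, *Maximum work extraction and implementation costs for non-equilibrium Maxwell's demons*, arXiv:1402.1010.

[9] E. Panizon, *Optimal control of a mesoscopic information engine*, arXiv:2603.29804.

[10] F. Mottes and M. P. Brenner, *Optimal feedback control under stepwise equilibration and partial observation*, arXiv:2607.21523.

[11] M. Bauer, A. C. Barato and U. Seifert, *Optimized finite-time information machine*, arXiv:1406.1030.

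[12] J. Bechhoefer, *Hidden Markov models for stochastic thermodynamics*, arXiv:1504.00293.

[13] E. Lathouwers and J. Bechhoefer, *When memory pays: Discord in hidden Markov models*, arXiv:1704.08719.

[14] R. V. Chacon and J. B. Walsh, *One-dimensional potential embedding*, Séminaire de Probabilités X, 19 (1976).

[15] A. Wald, Ann. Math. Stat. **16**, 117 (1945).

[16] E. S. Page, Biometrika **41**, 100 (1954).

[17] M. H. A. Davis and A. R. Norman, Math. Oper. Res. **15**, 676 (1990).

[18] D. A. Vinkler, H. H. Permuter and N. Merhav, J. Stat. Mech. 043403 (2016).

[19] O. Sabag, H. H. Permuter and N. Kashyap, *Feedback capacity and coding for the BIBO channel with a no-repeated-ones input constraint*, arXiv:1701.06174.

[20] M. E. Hellman and T. M. Cover, Ann. Math. Stat. **41**, 765 (1970).

[21] F. E. Browder, Summa Brasil. Math. **4**, 183 (1960).
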